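# SAMPLE HALF-SPACE DEPTH IN GROWING DIMENSION: EXACT BIAS, A SHARP THRESHOLD FOR DEPTH-BASED INFERENCE, AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* This article determines how large the dimension $d$ can be before inference based on the sample half-space depth breaks down. At a point of depth $p$ with a non-degenerate minimal half-space, the depth computed from $n$ observations has a downward bias of exact order $p\{d/(np)\}^{2/3}$. We identify the leading constant, and we evaluate it in closed form for elliptical normal mixtures as $d\to\infty$. It follows that, when $np$ exceeds $d$ by logarithmic factors, the classical normal limit of the sample depth holds if and only if $d^4=o(np)$. The same threshold governs the two-sample bootstrap test of Guha Niyogi and Dhar. With unbalanced samples its level tends to one when $d^4/n\to\infty$, whereas with equal sample sizes it remains valid. Finally, we construct a corrected depth that uses no smoothing and no knowledge of the bias constant. At points of fixed depth it restores the normal limit for $d\le n^{1/2-\eta}$, for any prescribed $\eta>0$.

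## 1. Introduction

Half-space depth (Tukey, 1975) turns a comparison of multivariate distributions into a comparison of real-valued functions. The depth-depth plot of Liu et al. (1999) is built on this reduction. So are the data-depth discrepancy (DDD) plot and the associated tests of Guha Niyogi and Dhar (2023). These tools can be defined in any dimension, and this is a large part of their appeal. Their justification, however, is a limit theorem of Massé (2004) in which the dimension is fixed. The simulations of Guha Niyogi and Dhar suggest that the difference matters. In dimension ten, their Kolmogorov-Smirnov (KS) type test at level $0.05$ rejects a true hypothesis with frequency $0.546$ for sample sizes $(50,13)$, and with frequency $0.128$ for sample sizes $(50,50)$.

To state the problem, let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$ on $\mathbb R^d$. Write $D_F(x)$ and $D_{\mathcal X}(x)$ for the population and sample depths of a point $x$. We seek the distribution of $D_{\mathcal X}(x)-D_F(x)$ when $d$, $F$ and $x$ all vary with $n$.

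For growing $d$, the available results are mainly uniform bounds of order $\sqrt{d/n}$, up to logarithms; see Burr and Fabrizio (2017), Chen et al. (2018) and, for projection pursuit, Bickel et al. (2018). They give no information on the scale $n^{-1/2}$ on which tests operate. For fixed $d$, minimization over half-spaces is a cube-root problem in the sense of Kim and Pollard (1990). This points to a second-order term of size $n^{-2/3}$, and the bootstrap is known to misrepresent cube-root phenomena (Abrevaya and Huang, 2005). Mukherjee et al. (2021) obtained cube-root convergence rates for the related maximum score estimator in growing dimension. We are not aware of an expansion or a limit law for the sample depth itself in growing dimension.

The contributions of this article are the following. First, we give a non-asymptotic expansion of the mean of the sample depth, valid also far into the tails. Second, we deduce the sharp threshold $d^4=o(np)$ for Massé's normal limit, where $p=D_F(x)$. Third, we compute the bias for elliptical normal mixtures. For the standard normal distribution and $|x|=t>0$,
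$$
\mathbb E D_{\mathcal X}(x)=\Phi(-t)-\{1+o(1)\}\,\frac94\Big\{\frac{\phi(t)}{2\pi t}\Big\}^{1/3}\Big(\frac dn\Big)^{2/3}
$$
as $d\to\infty$ with $d\log^5n=o(n)$. Fourth, we find the asymptotic level of the bootstrap test mentioned above. Fifth, we propose a correction that raises the admissible dimension from $n^{1/4}$ to almost $n^{1/2}$.

Several ingredients come from elsewhere. Interpolating a soft maximum is a standard device (Chatterjee, 2005; Chernozhukov et al., 2013), and Deng and Zhang (2020) combine it with the matching of higher moments. Our simplest correction is a generalized jackknife (Schucany et al., 1971). The link between Gaussian fields with isotropic increments and spherical spin glasses appears in Fyodorov and Sommers (2007) and Klimovsky (2012), and we use the ground-state formula of Chen and Sen (2017). The main new step is to pair an exact scaling property of the local depth problem with a comparison inequality whose error is proportional to the quantity being compared. This cancels the bias more accurately than we are able to evaluate it.

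Section 2 fixes notation and recalls two known results. Section 3 describes the procedures, Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in Section S1.

## 2. Some preliminaries

Let $\mathcal H(x)$ be the class of closed half-spaces with $x$ on their boundary, and let $\widehat F_n$ be the empirical distribution of $\mathcal X$. Then
$$
D_F(x)=\inf_{H\in\mathcal H(x)}F(H),\qquad D_{\mathcal X}(x)=\min_{H\in\mathcal H(x)}\widehat F_n(H).
$$
Both are affine invariant. A half-space attaining the infimum is called minimal. We write $|\cdot|$ for the Euclidean norm, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Proposition 1** (Massé, 2004). *Let $d$, $F$ and $x$ be fixed. Suppose that $F$ gives no mass to hyperplanes, that $p=D_F(x)>0$, and that the minimal half-space at $x$ is unique. Then $\sqrt n\{D_{\mathcal X}(x)-p\}\Rightarrow N(0,p(1-p))$.*

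The next result is needed only to evaluate the constant in Theorem 3.

**Proposition 2** (Chen and Sen, 2017, Theorem 1). *Let $\zeta(q)=\sum_{j=2}^Jc_jq^j$ with $c_j>0$, let $h\ge0$, and let $e$ be a unit vector. If $G$ is a centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\zeta(v^Tv')$, then*
$$
\lim_{d\to\infty}\mathbb E\max_{|v|=1}\{d^{-1/2}G(v)+h\,e^Tv\}=\inf_\varphi\frac12\Big\{h^2\varphi(0)+\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)\Big\}.
$$
*The infimum is over continuous, positive, non-increasing, concave functions on $[0,1]$.*

## 3. Data-depth discrepancy and associated statistical procedures

### 3.1 Data-depth discrepancy (DDD)

Following Guha Niyogi and Dhar (2023), put $\mathrm{DDD}(x;\mathcal X,F)=D_{\mathcal X}(x)-D_F(x)$. For a second, independent sample $\mathcal Y$ of size $m$, put $\mathrm{DDD}(x;\mathcal X,\mathcal Y)=D_{\mathcal X}(x)-D_{\mathcal Y}(x)$. We consider three questions.

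**Problem 1.** For which $n$, $d$ and $x$ does $\mathrm{DDD}(x;\mathcal X,F)$ obey the normal limit of Proposition 1?

**Problem 2.** For which dimensions does the bootstrap test based on $\mathrm{DDD}(x;\mathcal X,\mathcal Y)$ keep its level?

**Problem 3.** Can the sample depth be modified so that the normal limit holds in higher dimensions?

### 3.2 Associated statistical test

Let $N=n+m$. The two-sample KS test, as implemented by Guha Niyogi and Dhar (2023), selects points $x_1,\dots,x_M$ on the unit sphere and computes
$$
\widetilde T=\sqrt N\max_{j\le M}|\mathrm{DDD}(x_j;\mathcal X,\mathcal Y)|.
$$
Samples $\mathcal X^*$ and $\mathcal Y^*$ of sizes $n$ and $m$ are drawn with replacement from the pooled data, giving a replicate $\widetilde T^*$. The test rejects at level $\alpha\in(0,1)$ when $\mathbb P(\widetilde T^*>\widetilde T\mid\mathcal X,\mathcal Y)\le\alpha$.

### 3.3 A bias-corrected depth

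For non-negative integer weights $w_1,\dots,w_n$, define
$$
\mathcal N_w=\min_{H\in\mathcal H(x)}\sum_{i=1}^nw_i\mathbf 1_H(X_i).
$$
This is the unnormalized depth of $x$ in the data set where $X_i$ is repeated $w_i$ times. Fix an integer $k\ge2$, and put
$$
\kappa=1-2^{1-k},\qquad a_i=\frac1i\binom ki\quad(1\le i\le k),\qquad a=\sum_{i\ \mathrm{odd}}a_i .
$$

*Step 1.* Draw i.i.d. weights $w_1,\dots,w_n$ with $\mathbb P(w=i)=a_i/a$ for odd $i\le k$.

*Step 2.* Independently, draw i.i.d. weights $w_1',\dots,w_n'$ with $\mathbb P(w'=i)=\kappa a_i/a$ for even $i\in[2,k]$, and with the remaining mass at zero.

*Step 3.* Compute $(\mathcal N_w-\mathcal N_{w'})/\{n(\mathbb Ew-\mathbb Ew')\}$.

*Step 4.* Average this quantity over $B$ independent repetitions, and call the result $\widehat D^{(k)}_{\mathcal X}(x)$.

***Remark 1.*** Step 2 is well defined because $\sum_i(-1)^{i-1}a_i=\sum_{i\le k}1/i>0$. We have $\sum_i(-1)^ia_ii^j=0$ for $2\le j\le k$. Moreover, $\sum ia_i$ equals $2^{k-1}$ over odd $i$ and $2^{k-1}-1$ over even $i$. Hence
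$$
\mathbb Ew'=\kappa^2\,\mathbb Ew,\qquad \mathbb E(w')^j=\kappa\,\mathbb Ew^j\quad(2\le j\le k).\tag{3.1}
$$
For $k=2$ the estimator is essentially $4/3$ of the sample depth minus $1/3$ of the average depth in subsamples of size $n/8$.

## 4. Main results

### 4.1 Large sample statistical properties

Let $d\ge2$ and $p=D_F(x)>0$. Suppose that there are affine coordinates $(u,y)\in\mathbb R\times\mathbb R^{d-1}$, with origin at $x$, in which $F$ has a density $f(u,y)$. Write $H_v=\{(u,y):u\ge v^Ty\}$, and suppose that $F(H_0)=p$. We assume the following for a constant $K\ge1$.

**(C1)** For almost every $y$, the function $f(\cdot,y)$ is twice continuously differentiable. For all unit vectors $\theta,\theta'$, with $r(y)=|\theta^Ty|+|\theta'^Ty|$,
$$
\int r(y)^{j+1}\sup_{|u|\le r(y)}|\partial_u^jf(u,y)|\,dy\le Kp,\qquad j=0,1,2 .
$$

**(C2)** $\|v\|_*:=\int|v^Ty|f(0,y)\,dy\ge p|v|/K$ for all $v$.

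**(C3)** $F(H_v)\ge p\{1+\min(|v|^2,1)/K\}$ for all $v$, and $F(H)\ge p(1+1/K)$ for every other $H\in\mathcal H(x)$.

In limit statements $K$ is fixed, while $d$, $F$ and $x$ may depend on $n$. We then use one further condition.

**(C4)** $d\log n+d\log^5(np)=o(np)$.

***Remark 2.*** Condition (C1) is a smoothness condition across the minimal hyperplane. Condition (C2) prevents the section of $F$ by that hyperplane from being degenerate. Condition (C3) is a quantitative form of the uniqueness assumed in Proposition 1. No symmetry is required, and $p$ may tend to zero. Theorem 3 verifies the conditions for the usual elliptical models.

Let $Q=-\int yy^T\partial_uf(0,y)\,dy$. Let $W$ be the continuous centered Gaussian field on $\mathbb R^{d-1}$ with $W(0)=0$ and $\mathbb E\{W(v)-W(v')\}^2=\|v-v'\|_*$. Define
$$
\beta=\beta_F(x)=\mathbb E\sup_{v}\Big\{W(v)-\tfrac12v^TQv\Big\},\qquad \varepsilon=\frac{d\log(np)}{np}.
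$$

**Theorem 1.** *Assume (C1)–(C3). There are positive constants $c,C,C_0$, depending only on $K$, such that $c\,p^{1/3}d^{2/3}\le\beta\le C\,p^{1/3}d^{2/3}$ and, whenever $n\ge2$ and $np\ge C_0d\log n$,*
$$
\big|\mathbb ED_{\mathcal X}(x)-p+\beta n^{-2/3}\big|\le Cp\,\varepsilon^{5/6},\qquad
\operatorname{Var}\{D_{\mathcal X}(x)-\widehat F_n(H_0)\}\le C\varepsilon^{1/3}\,\frac pn .
$$

The next theorem answers Problem 1.

**Theorem 2.** *Assume (C1)–(C4). There are numbers*
$$
\gamma_n=\{1+o(1)\}\frac{\beta n^{-1/6}}{\sqrt{p(1-p)}}\asymp\Big(\frac{d^4}{np}\Big)^{1/6}
$$
*such that*
$$
\frac{\sqrt n\,\mathrm{DDD}(x;\mathcal X,F)}{\sqrt{p(1-p)}}+\gamma_n\Rightarrow N(0,1).
$$
*In particular, the first term converges in distribution to $N(0,1)$ if and only if $d^4/(np)\to0$. It tends to $-\infty$ in probability if $d^4/(np)\to\infty$.*

Now let $F$ be the law of $\mu+V\Sigma^{1/2}Z$. Here $Z$ is standard normal, $\Sigma$ is positive definite, and $V>0$ is independent of $Z$ with a law not depending on $d$. Let $f_1$ be the density of $VZ_1$, and put $t=|\Sigma^{-1/2}(x-\mu)|$.

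**Theorem 3.** *Let $0<t_0<t_1$. Conditions (C1)–(C3) hold for $t\in[t_0,t_1]$, with $K$ depending only on $t_0$, $t_1$ and the law of $V$. For the normal and Student distributions, one $K$ serves for all $t\ge t_0$. As $d\to\infty$, uniformly in $t$,*
$$
\beta_F(x)=\{1+o(1)\}\,\frac94\left[\frac{\{\mathbb E\phi(t/V)\}^2}{2\pi\,t\,f_1(t)}\right]^{1/3}d^{2/3}.
$$

***Remark 3.*** For normal data, $t=1$ and $d\to\infty$, the shift is $\gamma_n\approx2.08\,(d^4/n)^{1/6}$. Thus at $n=d^4$ the bias is already about two standard errors.

***Remark 4.*** The DDD plot is drawn at the observations. The depth of $X_1$ in $\mathcal X$ differs by at most $1/n$ from its depth among the other observations, so Theorem 2 applies conditionally on $X_1$. For the Student distribution with $\nu$ degrees of freedom, $D_F(X_1)$ is of order $d^{-\nu/2}$ in probability. Suppose that $d\to\infty$ and $d^{1+\nu/2}\log^5n=o(n)$. The limits $\pm2\{p(1-p)/n\}^{1/2}$ then have their nominal coverage if $n/d^{4+\nu/2}\to\infty$, and coverage tending to zero if $n/d^{4+\nu/2}\to0$. For normal data, $\log D_F(X_1)=-d/2+O_P(\sqrt d)$, and the required sample size is exponential in $d$.

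### 4.2 Asymptotic level study

Let both samples come from $F$, and let $\alpha_N$ be the rejection probability of the test in Section 3.2. The points $x_j$ are non-random, or are conditioned upon.

**Theorem 4.** *Suppose that $n/N\to\lambda\in(0,1)$ and $d\log^5N=o(N)$. Suppose that every $x_j$ satisfies (C1)–(C3) and $D_F(x_j)\ge1/K$, with a common $K$. In (a) and (b), assume also that $M$ is fixed, and that the covariance matrix of the indicators of the $M$ minimal half-spaces has eigenvalues bounded away from zero.*

*(a) If $n=m$, or if $d^4/N\to0$, then $\alpha_N\to\alpha$.*

*(b) If $\lambda\ne1/2$ and $\liminf d^4/N>0$, then $\liminf\alpha_N>\alpha$.*

*(c) If $\lambda\ne1/2$ and $d^4/\{N\log^3(2M)\}\to\infty$, then $\alpha_N\to1$.*

***Remark 5.*** For standard normal data, $d\to\infty$ and a fixed number of uniform points on the unit sphere, the assumptions on the points hold. The covariance matrix then tends to a multiple of the identity. The failure occurs because the bootstrap reproduces only the fraction
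$$
\vartheta=\frac{\{1+(1-\lambda)^{-1}\}^{2/3}-\{1+\lambda^{-1}\}^{2/3}}{(1-\lambda)^{-2/3}-\lambda^{-2/3}}\in(0,1)\tag{4.1}
$$
of the bias of the DDD. This agrees qualitatively with the rejection frequencies quoted in Section 1. A later version of that work (Guha Niyogi and Dhar, 2026) calibrates by permutation, which is exact under the null hypothesis. Permutation does not, however, give confidence limits for a depth or for a non-zero difference of depths.

### 4.3 Properties of the corrected depth

The last theorem answers Problem 3.

**Theorem 5.** *Assume (C1)–(C3), and let $k\ge2$. There are constants $C,C_0$, depending only on $K$ and $k$, such that for $n\ge2$ and $np\ge C_0d\log n$,*
$$
\mathbb E\{\widehat D^{(k)}_{\mathcal X}(x)-\widehat F_n(H_0)\}^2\le C\frac pn\Big(\frac1B+\varepsilon^{1/3}\Big)+Cp^2\varepsilon^{2-2/(3k)} .
$$
*If, in addition, $B\to\infty$ and $d\log(np)=o\{(np)^{(3k-2)/(6k-2)}\}$, then*
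$$
\frac{\sqrt n\{\widehat D^{(k)}_{\mathcal X}(x)-p\}}{\sqrt{p(1-p)}}\Rightarrow N(0,1).
$$

***Remark 6.*** The exponent is $2/5$ for $k=2$, and it increases to $1/2$ with $k$. The asymptotic variance is that of Proposition 1, so the correction costs nothing to first order. Applying it to each of two samples gives normal limits for $D_F(x)-D_G(x)$, whether or not $F=G$.

## 5. Conclusion

The accuracy of the sample half-space depth at a point is governed by the ratio $nD_F(x)/d^4$. When this ratio is large, the fixed-dimensional normal approximation applies. When it is small, a bias of known size dominates, and the bootstrap captures only part of that bias. Reweighting the data removes the bias up to dimensions of nearly $\{nD_F(x)\}^{1/2}$.

The results concern exact depth at points with a non-degenerate minimal half-space. They do not cover the center of a symmetric distribution, the supremum of the DDD over all of $\mathbb R^d$, or the Cramér-von Mises statistic. We have not shown that the exponent $1/2$ in Remark 6 is the best possible.

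---

# Supplementary Materials

## S1. Technical details

We use the inequalities of Dudley, Sudakov, Efron–Stein and McDiarmid, Gaussian concentration, and the Vapnik–Chervonenkis (VC) bound in expectation; see Boucheron et al. (2013). We also use the relative VC inequality (Anthony and Shawe-Taylor, 1993). It states that, for a class of sets with shatter coefficient $s(\cdot)$ and the empirical measure $P_n$ of $n$ draws from $P$,
$$
\mathbb P\big\{P(E)-P_n(E)>z\sqrt{P(E)}\ \text{for some }E\text{ in the class}\big\}\le4s(2n)e^{-nz^2/4}.
$$

Call a weight $w$ *admissible* if it takes non-negative integer values, $\mathbb Ew\ge1/K'$ and $\mathbb Ee^{2w}\le K'$, for a fixed $K'$. Weights are i.i.d. and independent of the data. Constants $c,C$ may depend on $K$, $K'$ and $k$. Put
$$
g_H=\mathbf 1_{H_0}-\mathbf 1_H,\qquad S(H)=\sum_{i=1}^nw_ig_H(X_i),\qquad R_w=\max_{H\in\mathcal H(x)}S(H),
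$$
so that
$$
\mathcal N_w=\sum_iw_i\mathbf 1_{H_0}(X_i)-R_w.\tag{S1}
$$
Write $\Delta(H)=F(H)-p$, $g_v=g_{H_v}$ and $\Delta(v)=\Delta(H_v)$. Finally, let
$$
\ell=\log(np),\qquad \delta=(np)^{-3},\qquad \rho=A\varepsilon^{1/3},\qquad \mathcal G=\delta\mathbb Z^{d-1}\cap\{|v|\le\rho\}.
$$
Thus $np\rho^3=A^3d\ell$ and $\log|\mathcal G|\le Cd\ell$. The large constant $A$ is chosen in Lemmas S2 and S3, and the constants in the exponents there do not depend on it. We then take $C_0$ so large that $\rho$ is small.

**Lemma S1.** *For $|v|,|v'|\le1/2$,*
$$
F(H_v\triangle H_{v'})\le Kp|v-v'|,\qquad \|v\|_*\le Kp|v|,\tag{S2}
$$
$$
\iint|g_v-g_{v'}|\,|f(u,y)-f(0,y)|\,du\,dy\le Kp(|v|+|v-v'|)\,|v-v'|,\tag{S3}
$$
$$
|\Delta(v)-\tfrac12v^TQv|\le Kp|v|^3,\qquad (2p/K)I\preceq Q\preceq KpI.\tag{S4}
$$

*Proof.* Take $\theta$ and $\theta'$ parallel to $v$ and $v-v'$. For fixed $y$, the function $|g_v-g_{v'}|$ is the indicator of the interval between $v^Ty$ and $v'^Ty$. This interval has length at most $|v-v'|r(y)$. On it, $|u|\le\min(1,|v|+|v-v'|)\,r(y)$. So (S2) and (S3) follow from (C1) with $j=0,1$.

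Next, $\Delta(v)=-\int\!\int_0^{v^Ty}f(u,y)\,du\,dy$. Expand $f$ in $u$ and use (C1) with $j=2$. The linear term in $v$ vanishes because $\Delta\ge0$. The bounds on $Q$ follow from (C3) and (C1). ∎

**Lemma S2.** *We have $\beta\asymp p^{1/3}d^{2/3}$. For $s_1,s_2\in[1/C,C]$, the field $\mathcal E(v)=(s_2n)^{1/2}W(v)-s_1n\,v^TQv/2$ satisfies*
$$
\Big|\mathbb E\max_{v\in\mathcal G}\mathcal E(v)-\beta\,n^{1/3}s_2^{2/3}s_1^{-1/3}\Big|\le C .
$$

*Proof.* The fields $W(s\,\cdot)$ and $\sqrt s\,W$ have the same law. Hence $\mathbb E\sup_v\mathcal E=\beta n^{1/3}s_2^{2/3}s_1^{-1/3}$. By (C2), (S2) and the inequalities of Sudakov and Dudley, $\mathbb E\sup_{|v|\le r}W\asymp\sqrt{pdr}$.

Suppose that $npr^3\ge Cd$. The supremum of $\mathcal E$ over $r\le|v|\le2r$ has mean at most $-cnpr^2$, and it is sub-Gaussian with variance factor $Cnpr$. Apply $z_+\le h^{-1}e^{hz}$ with $h$ a small multiple of $r$, and sum over dyadic shells. For every real $n>0$ this gives
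$$
\mathbb E\Big\{\sup_{|v|\ge r}\mathcal E(v)\Big\}_+\le Cr^{-1}e^{-cnpr^3}\qquad(npr^3\ge Cd).\tag{S5}
$$
Take $n=s_1=s_2=1$ and $r$ a large multiple of $(d/p)^{1/3}$ to get the upper bound on $\beta$. For the lower bound, use $\beta\ge c\sqrt{pdr}-Kpr^2/2$ with $r$ a small multiple of $(d/p)^{1/3}$.

For $r=\rho$ and $A$ large, the right side of (S5) is bounded. Every $v$ with $|v|\le\rho$ is within $\sqrt d\,\delta$ of $\mathcal G$. By Dudley's inequality, passing to $\mathcal G$ costs at most $C(np\,\delta d^{3/2}\ell)^{1/2}+Cnp\sqrt d\,\delta\le C$. ∎

**Lemma S3.** *Let $w$ be admissible, $\kappa\in[1/2,1]$ and $b\ge1$. Then*
$$
0\le\mathbb ER_w-\mathbb E\max_{v\in\mathcal G}S(H_{v/\kappa})\le Cd\ell,\qquad
\operatorname{Var}R_w\le Cb\,np\rho+Cn\,\mathbb E[w^2\mathbf 1\{w>b\}].
$$

*Proof. Brackets.* Let $\mathcal W=(\delta/\kappa)\mathbb Z^{d-1}\cap\{|v|\le1/4\}$, so that $\log|\mathcal W|\le Cd\ell$. For $|v|\le1/4$, round the coordinates toward zero to obtain $v^\circ\in\mathcal W$. Then $v$ is a convex combination of the points $v^\circ\pm2d\delta e_i$. Therefore
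$$
|g_v-g_{v^\circ}|\le\mathbf 1_{\Xi(v^\circ)},\qquad \Xi(v^\circ)=\bigcup_{i,\pm}\big(H_{v^\circ\pm2d\delta e_i}\triangle H_{v^\circ}\big).
$$
By (S2), $F(\Xi(v^\circ))\le Cd^2\delta p\le C/n$. Let $\mathcal B=\{H_v:|v|\le1/4,\ |v^\circ|\le\rho/\kappa\}$ and $R'=\max_{\mathcal B}S$. Since $H_0\in\mathcal B$, we can have $R_w\ne R'$ only if $S(H)>0$ for some $H\notin\mathcal B$.

*Nearby half-spaces.* Let $v^\circ\in\mathcal W$ with $|v^\circ|>\rho/\kappa$, and put $\bar g=g_{v^\circ}+\mathbf 1_{\Xi(v^\circ)}$. Then
$$
\mathbb E\bar g\le-p|v^\circ|^2/K+C/n,\qquad \mathbb E\bar g^2\le Cp|v^\circ|+C/n .
$$
For $h$ a small multiple of $\rho$, it follows that $\mathbb E\exp\{h\sum_iw_i\bar g(X_i)\}\le C\exp(-cnp\rho^3)$. Take a union bound over $\mathcal W$ and choose $A$ large. With probability at least $1-C(np)^{-4}$, we have $S(H_v)\le0$ for all $H_v\notin\mathcal B$ with $|v|\le1/4$.

*Distant half-spaces.* All remaining $H$ satisfy $F(H)\ge(1+c_1)p$, where $c_1=1/(16K)$. Choose a constant integer $J$ with $\mathbb E\min(w,J)\ge(1-c_1/8)\mathbb Ew$. Apply the relative VC inequality to the sets $\{w\ge j\}\times H$, $j\le J$, with $z$ a small multiple of $\sqrt p$, and sum over $j$. Outside an event of probability $4J(2n+1)^de^{-cnp}$, all these $H$ satisfy
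$$
\sum_iw_i\mathbf 1_H(X_i)\ge(1-c_1/4)\,nF(H)\,\mathbb Ew\ge(1+c_1/2)\,np\,\mathbb Ew .
$$
By Chernoff's bound, $\sum_iw_i\mathbf 1_{H_0}(X_i)$ exceeds the last quantity with probability at most $e^{-cnp}$. Since $np\ge C_0d\log n$, we conclude that $\mathbb P(R_w\ne R')\le C(np)^{-4}$. Also $0\le R_w-R'\le\sum_iw_i\mathbf 1_{H_0}(X_i)$, and this sum has fourth moment at most $C(np)^4$. Hence
$$
\mathbb E(R_w-R')^2\le C.\tag{S6}
$$

*Conclusion.* For a finite family $\mathcal A$ of sets of probability at most $s$, Jensen's inequality gives
$$
\mathbb E\max_{E\in\mathcal A}\sum_iw_i\mathbf 1_E(X_i)\le\log|\mathcal A|+ns\,\mathbb Ee^w.\tag{S7}
$$
Apply this to the sets $\Xi(v^\circ)$ and use (S6). This proves the first assertion.

Every $H\in\mathcal B$ has $F(H\triangle H_0)\le Cp\rho$. The one-sided Efron–Stein inequality, evaluated at a maximizer, gives
$$
\operatorname{Var}R'\le2\,\mathbb E\max_{H\in\mathcal B}\sum_iw_i^2|g_H(X_i)|+Cnp\rho .
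$$
Use $w^2\le bw+w^2\mathbf 1\{w>b\}$, and apply (S7) to the sets $(H_{v^\circ}\triangle H_0)\cup\Xi(v^\circ)$ with $|v^\circ|\le\rho/\kappa$. Together with (S6), this proves the second assertion. ∎

The next lemma is the central step.

**Lemma S4.** *Let $w$ and $w'$ be admissible.*

*(i)* $\ \big|\mathbb ER_w-\beta n^{1/3}(\mathbb Ew^2)^{2/3}(\mathbb Ew)^{-1/3}\big|\le Cnp\,\varepsilon^{5/6}$.

*(ii) If (3.1) holds for some $\kappa\in[1/2,1]$, then* $|\mathbb ER_w-\mathbb ER_{w'}|\le Cnp\,\varepsilon^{1-1/(3k)}$.

*Proof.* For $a,z\in\mathbb R^{\mathcal G}$ and $\tau>0$, let $\Psi(z)=\tau\log\sum_ve^{(z_v+a_v)/\tau}$. For $\tau=0$, let $\Psi(z)=\max_v(z_v+a_v)$. Suppose that random vectors $Z,Z'$ satisfy $\mathbb E[Z'\mid Z]=Z$ and $\mathbb E[Z\mid Z']=sZ'$ with $0\le s\le1$. Jensen's inequality and the bound $\Psi(z)-\Psi(sz)\le(1-s)\max_vz_v$ give
$$
0\le\mathbb E\Psi(Z')-\mathbb E\Psi(Z)\le(1-s)\,\mathbb E\max_vZ'_v.\tag{S8}
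$$
This applies to a sum of centered i.i.d. vectors, or to a centered Lévy process, observed at two times.

*Step 1: Poisson sample size.* Fix a weight $w$ and any $\kappa\in[1/2,1]$. Let $\widetilde S_j(v)$ be the centered version of $\sum_{i\le j}w_ig_{v/\kappa}(X_i)$. By (S2), $\log\mathbb Ee^{\rho\widetilde S_n(v)}\le Cnp\rho^3$ on $\mathcal G$. Therefore
$$
\mathbb E\max_{\mathcal G}\widetilde S_n\le Cnp\rho^2.\tag{S9}
$$
By exchangeability, $j^{-1}\mathbb E\max_{\mathcal G}\widetilde S_j$ is non-increasing in $j$. Use (S8) with $\tau=0$, and note that $\Delta(v/\kappa)\le Cp\rho^2$ on $\mathcal G$. We find that changing the sample size from $n$ to $j$ changes $\mathbb E\max_{\mathcal G}S(H_{v/\kappa})$ by at most $C|j-n|p\rho^2$. Replacing $n$ by an independent Poisson variable with mean $n$ thus costs at most $C\sqrt n\,p\rho^2\le Cnp\rho^3$.

Now $g_{v/\kappa}(u,y)=g_v(\kappa u,y)$, and the image of $F$ under $(u,y)\mapsto(\kappa u,y)$ has density $\kappa^{-1}f(u/\kappa,y)$. Lemma S3 and (S4) therefore give
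$$
\mathbb ER_w=\mathbb E\max_{v\in\mathcal G}\Big\{Z_1(v)-\frac{n\,\mathbb Ew}{2\kappa^2}\,v^TQv\Big\}+O(np\rho^3).\tag{S10}
$$
Here $(Z_s)_{s\ge0}$ is the compensated compound Poisson process in $\mathbb R^{\mathcal G}$ with jumps $(w\,g_v(u,y))_{v\in\mathcal G}$ occurring at rate
$$
n\,\omega(dw)\,f(u/\kappa,y)\,du\,dy,\qquad \omega=\kappa^{-1}\mathrm{Law}(w).
$$
Write $\omega_j=\int w^j\,d\omega$. The argument for (S9) also gives $\mathbb E\max_{\mathcal G}Z_s\le Cnp\rho^2$ for $s\le2$.

*Step 2: the generator.* Take $\tau=\rho^{-1/k}$. Fix $z$, and let $\gamma=\nabla\Psi(z)$, which is a probability vector on $\mathcal G$. For fixed $(u,y)$, every $g_v(u,y)$ is either $0$ or $\sigma$, where $\sigma=1$ if $u\ge0$ and $\sigma=-1$ otherwise. Put $q(u,y)=\sum_v\gamma_v|g_v(u,y)|$. Then $q(1-q)=\frac12\sum_{v,v'}\gamma_v\gamma_{v'}|g_v-g_{v'}|$, and so
$$
\mathcal S:=\iint q(1-q)f(0,y)\,du\,dy=\frac12\sum_{v,v'}\gamma_v\gamma_{v'}\|v-v'\|_* .
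$$
Apply (S3) to $v/\kappa$ and $v'/\kappa$, and use (C2). This yields
$$
\iint q(1-q)\,|f(u/\kappa,y)-f(0,y)|\,du\,dy\le C\rho\,\mathcal S.\tag{S11}
$$
Let $\Lambda_q(h)=\log(1-q+qe^h)-qh$. The generator $\mathcal L$ of $Z$ acts on $\Psi$ by
$$
\mathcal L\Psi(z)=n\tau\iiint\Lambda_q(\sigma w/\tau)\,\omega(dw)\,f(u/\kappa,y)\,du\,dy .
$$
We have $\Lambda_q(0)=\Lambda_q'(0)=0$ and $\Lambda_q''=q_h(1-q_h)$, where $q_h=qe^h/(1-q+qe^h)$. Each higher derivative is $q_h(1-q_h)$ times a polynomial in $q_h$. Hence $|\Lambda_q^{(j)}(h)|\le C_jq(1-q)e^{|h|}$ for $j\ge2$. Taylor's formula and (S11) give
$$
\mathcal L\Psi(z)=n\sum_{j=2}^k\frac{\omega_j}{j!\,\tau^{j-1}}\iint\sigma^j\Lambda_q^{(j)}(0)f(0,y)\,du\,dy+O\Big\{\frac n\tau(\rho+\tau^{1-k})\,\mathcal S\Big\}.\tag{S12}
$$
The term $j=2$ equals $n\omega_2\mathcal S/(2\tau)$. The terms $j\ge3$ are $O(n\mathcal S/\tau^2)$. The Brownian motion in $\mathbb R^{\mathcal G}$ whose value at time one is $(n\omega_2)^{1/2}W$ has $\mathcal L\Psi=n\omega_2\mathcal S/(2\tau)$ exactly. It therefore satisfies (S12) with $k=2$, and it obeys the same bound on $\mathbb E\max_{\mathcal G}Z_s$.

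*Step 3: comparison.* Let $Z^1$ and $Z^2$ be independent processes satisfying (S12) with the same $\omega_2,\dots,\omega_k$. Since $\rho$ is small, their generators satisfy
$$
\mathcal L^1\Psi\le(1+\eta)\,\mathcal L^2\Psi\quad\text{everywhere},\qquad \eta=C\rho^{1-1/k}\le1 .
$$
The function $\Psi$ has bounded derivatives, so we may differentiate:
$$
\frac d{ds}\,\mathbb E\Psi\big(Z^1_s+Z^2_{(1+\eta)(1-s)}\big)=\mathbb E\big[\{\mathcal L^1\Psi-(1+\eta)\mathcal L^2\Psi\}\big(Z^1_s+Z^2_{(1+\eta)(1-s)}\big)\big]\le0 .
$$
Together with (S8), this gives
$$
\mathbb E\Psi(Z^1_1)\le\mathbb E\Psi(Z^2_{1+\eta})\le\mathbb E\Psi(Z^2_1)+C\eta\,np\rho^2 .
$$
The two processes may be interchanged. Moreover, $\Psi$ exceeds the maximum by at most $\tau\log|\mathcal G|\le C\tau np\rho^3$. For every $a$, we conclude that
$$
\big|\mathbb E\max(Z^1_1+a)-\mathbb E\max(Z^2_1+a)\big|\le Cnp\,\rho^{3-1/k}.\tag{S13}
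$$

For (i), use (S10) with $\kappa=1$, compare with the Brownian motion by (S13) with $k=2$, and apply Lemma S2. For (ii), use (S10) for $w$ with scale $1$, and for $w'$ with scale $\kappa$. By (3.1), the two quadratic terms coincide, and so do $\omega_2,\dots,\omega_k$. Now (S13) applies. ∎

**Proof of Theorem 1.** Take $w\equiv1$ in (S1), so that $D_{\mathcal X}(x)=\widehat F_n(H_0)-R_w/n$. The assertions follow from Lemma S2, Lemma S4(i), and Lemma S3 with $b=1$. ∎

**Proof of Theorem 2.** Put $\gamma_n=\sqrt n\{p-\mathbb ED_{\mathcal X}(x)\}/\sqrt{p(1-p)}$, and note that $p\le1/2$. In Theorem 1, the ratio of the error to $\beta n^{-2/3}$ is $O[\{d\ell^5/(np)\}^{1/6}]=o(1)$. This gives the stated form of $\gamma_n$. By the variance bound, the expression in the theorem equals
$$
\frac{\sqrt n\{\widehat F_n(H_0)-p\}}{\sqrt{p(1-p)}}+o_P(1).
$$
Since $np\to\infty$, the binomial central limit theorem completes the proof. ∎

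**Proof of Theorem 3.** *The conditions.* Use coordinates in which an observation is $(VZ_1-t,\ VZ'/s)$, where $Z'$ is standard normal in $\mathbb R^{d-1}$. Take $s=t$ for the normal distribution and $s=1$ otherwise. Let $\bar F_1$ be the survival function of $VZ_1$. Then $p=\bar F_1(t)$ and
$$
F(H_v)=\bar F_1\Big(\frac t{\sqrt{1+|v|^2/s^2}}\Big),\qquad \|v\|_*=\sqrt{\frac2\pi}\,\frac{\mathbb E\phi(t/V)}s\,|v|,\qquad Q=\frac{tf_1(t)}{s^2}I.\tag{S14}
$$
In each stated range of $t$, both $\mathbb E\phi(t/V)/s$ and $tf_1(t)/s^2$ are of order $p$. For the normal law this is Mills' ratio. For the Student law with $\nu$ degrees of freedom, all three quantities are of order $t^{-\nu}$. This gives (C2).

Since $f_1$ decreases on $(0,\infty)$, we have $F(H_v)-p\ge tf_1(t)\{1-(1+|v|^2/s^2)^{-1/2}\}$. The other half-spaces in $\mathcal H(x)$ contain the center, and so have mass at least $1/2$. This gives (C3).

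With $r=|\theta^TZ'|+|\theta'^TZ'|$, the integral in (C1) is at most
$$
\mathbb E\Big[(r/s)^{j+1}\sup_{|z|\le r/s}|\phi^{(j)}(t/V+z)|\Big].
$$
For $s=1$ this is bounded by an absolute constant, which suffices on $[t_0,t_1]$. In the normal case, the inequality $|\phi^{(j)}(t+z)|\le C(1+t+|z|)^j\phi(t)e^{t|z|}$ bounds it by $C\phi(t)/t\le Cp$. In the Student case, split according to whether $r\le t/(2V)$. This bounds it by $C\,\mathbb Ee^{-ct^2/V^2}=C(1+2ct^2/\nu)^{-\nu/2}\le Cp$.

*Reduction to one field.* Let $d'=d-1$. Let $L$ be Lévy's Brownian motion on $\mathbb R^{d'}$, so that $L(0)=0$ and $\mathbb E\{L(v)-L(v')\}^2=|v-v'|$. By (S14) and scaling,
$$
\beta=\Big[\frac{2\{\mathbb E\phi(t/V)\}^2}{\pi tf_1(t)}\Big]^{1/3}(d')^{2/3}\ \mathbb E\sup_v\Big\{\frac{L(v)}{\sqrt{d'}}-\frac{|v|^2}2\Big\}.\tag{S15}
$$

*The maximum on the sphere.* On the unit sphere, $L$ has covariance $\xi(v^Tv')$, where
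$$
\xi(q)=1-\sqrt{(1-q)/2}=\sum_{j\ge0}c_jq^j,\qquad c_j>0 .
$$
Write $L$ as a sum of independent fields with covariances $c_j(v^Tv')^j$, and let $\xi_J$ be the partial sum of the series up to degree $J$. The sum of the fields with $j>J$ has variance tending to zero as $J\to\infty$, and its increments are dominated by those of $L$. By Dudley's inequality, its expected supremum is $o(1)\sqrt{d'}$ as $J\to\infty$, uniformly in $d'$.

The field with $j=0$ does not affect the expected maximum. The field with $j=1$ is linear, with a coefficient vector of length $\{1+o_{L^1}(1)\}\sqrt{c_1d'}$. By isotropy and Proposition 2,
$$
\lim_{d'\to\infty}\frac{\mathbb E\max_{|v|=1}L(v)}{\sqrt{d'}}=\lim_{J\to\infty}\inf_\varphi\mathcal P_J(\varphi),\qquad
\mathcal P_J(\varphi)=\frac12\Big\{\xi_J'(0)\varphi(0)+\int_0^1\Big(\xi_J''\varphi+\frac1\varphi\Big)\Big\}.
$$
We have $\xi''(q)=2^{-5/2}(1-q)^{-3/2}$. The function $\xi'(q)/q$ is smallest at $q_0=2/3$, where it equals $\xi''(q_0)$. We claim that the limit is
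$$
e_*=q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''}=(27/2)^{1/4}.
$$
For the upper bound, take $\varphi(q)=\xi''(\max(q,q_0))^{-1/2}+h$, which is concave and non-increasing, and let $h\downarrow0$.

For the lower bound, let $b_J^2=\min_{0<q\le q_0}\xi_J'(q)/q$. Since $\varphi$ is non-increasing, integration by parts gives
$$
\xi_J'(0)\varphi(0)+\int_0^{q_0}\xi_J''\varphi=\xi_J'(q_0)\varphi(q_0)-\int_0^{q_0}\xi_J'\varphi'\ge b_J^2\int_0^{q_0}\varphi .
$$
The arithmetic-geometric mean inequality now yields $\mathcal P_J(\varphi)\ge q_0b_J+\int_{q_0}^1\sqrt{\xi_J''}$. The right side tends to $e_*$, which proves the claim.

*The radius.* By scaling and Gaussian concentration, $\max_{|v|=r}L(v)/\sqrt{d'}\to e_*\sqrt r$ in $L^1$ for each $r$. On a fixed ball, Dudley's inequality bounds the expected oscillation of $L/\sqrt{d'}$ at distance $h<1/2$ by $C\sqrt{h\log(1/h)}$. So the convergence is uniform for bounded $r$. Large $r$ is negligible by (S5), whose proof applies to $L$ with $n=d'$ and $p=1$. The expectation in (S15) therefore tends to
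$$
\max_{r\ge0}\,(e_*\sqrt r-r^2/2)=9\cdot2^{-8/3}.
$$
Substitution in (S15) proves the theorem. ∎

**Proof of Theorem 4.** *Expansion of the bootstrap depth.* Fix one of the points. Let $\widehat F_N$ be the pooled empirical distribution, and let $X_1^*,X_2^*,\dots$ be independent draws from it. Let $F_j^*$ be the empirical distribution of the first $j$ draws. Put $R_j^*=\max_H\sum_{i\le j}g_H(X_i^*)$, and choose a maximizer $\widehat H_j$ as a function of $F_j^*$.

We have $\Delta(\widehat H_j)\le2\sup_H|F_j^*(H)-F(H)|$. By (C3) and (S2), $F(H\triangle H_0)\le C\Delta(H)^{1/2}$ for all $H\in\mathcal H(x)$. Apply the VC bound to both stages of sampling, for the sets $H$ and $H\triangle H_0$. For $j\ge n/2$ this gives
$$
\mathbb E\big\{F_j^*(\widehat H_j\triangle H_0)+\widehat F_N(\widehat H_j\triangle H_0)\big\}\le C(d/n)^{1/4}.
$$
Moreover,
$$
|R^*_{j+1}-R^*_j|\le|g_{\widehat H_j}(X^*_{j+1})|+|g_{\widehat H_{j+1}}(X^*_{j+1})| .
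$$
Use conditional independence for the first term and exchangeability for the second. The expectation is then at most $C(d/n)^{1/4}$. Hence, for an independent Poisson variable $n'$ with mean $n$,
$$
\mathbb E|R^*_{n'}-R^*_n|\le C\sqrt n\,(d/n)^{1/4}+n\,\mathbb P(n'<n/2)=o(\sqrt N).
$$
The variable $R^*_{n'}$ is $R_w$ for $N$ observations with i.i.d. Poisson$(n/N)$ weights. Lemma S3, with $b=C\log N$, shows that its variance is $o(N)$. Lemma S4(i) gives its mean. Therefore
$$
D_{\mathcal X^*}(x)=F_n^*(H_0)-\{1+o(1)\}\,\beta\Big(\frac1n+\frac1N\Big)^{2/3}+o_{L^1}(N^{-1/2}).\tag{S16}
$$
The middle term is deterministic, and the errors are uniform over the points. The same holds for $\mathcal Y^*$.

*The two centerings.* Let $H^j$ be the minimal half-space at $x_j$. Let $\zeta_j$ be $\sqrt N$ times the difference of the two sample proportions in $H^j$, and let $\zeta_j^*$ be its bootstrap version. By Theorem 1 and (S16), there are deterministic $b_j,b_j^*$ such that
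$$
\sqrt N\,\mathrm{DDD}(x_j;\mathcal X,\mathcal Y)=\zeta_j+b_j+o_{L^1}(1),\qquad
\sqrt N\,\mathrm{DDD}(x_j;\mathcal X^*,\mathcal Y^*)=\zeta_j^*+b_j^*+o_{L^1}(1).
$$
If $n=m$, then $b_j=b_j^*=0$ by symmetry. If $d^4/N\to0$, both tend to zero. If $\lambda\ne1/2$, then $|b_j|\asymp(d^4/N)^{1/6}$ and $b_j^*/b_j\to\vartheta$, uniformly in $j$, with $\vartheta$ as in (4.1). Strict concavity of $s\mapsto s^{2/3}$ gives $0<\vartheta<1$.

*Part (c).* Changing one observation changes a sample depth by $O(1/N)$. The same is true of one bootstrap draw. Changing one pooled observation changes the conditional mean of a bootstrap depth by at most $1/N$. McDiarmid's inequality and a union bound give, under the joint law,
$$
\widetilde T=\max_j|b_j|+O_P\big(\sqrt{\log(2M)}\big),\qquad \widetilde T^*=\max_j|b_j^*|+O_P\big(\sqrt{\log(2M)}\big).
$$
Under the hypothesis of (c), $\widetilde T^*/\widetilde T\to\vartheta<1$ in probability. So the bootstrap p-value tends to zero in probability.

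*Parts (a) and (b).* Subsequences along which $\lambda\ne1/2$ and $d^4/N\to\infty$ are covered by (c). Otherwise, pass to a subsequence along which $(b_j)\to b$, $(b_j^*)\to b^*$, and the covariance matrices converge. Then $(\zeta_j)$ converges in distribution to a non-singular centered normal vector $\zeta$. Conditionally on the data, so does $(\zeta_j^*)$, in probability. Thus
$$
\alpha_N\to\mathbb P(\|\zeta+b\|_\infty>z),\qquad\text{where}\quad\mathbb P(\|\zeta+b^*\|_\infty>z)=\alpha .
$$
In case (a), $b=b^*=0$, and the limit is $\alpha$. In case (b), $b\ne0$ and $b^*=\vartheta b$. The function $s\mapsto\mathbb P(\|\zeta+sb\|_\infty\le z)$ is even and log-concave, hence non-increasing for $s\ge0$. It is also real analytic and not constant, so it is strictly decreasing there. The limit therefore exceeds $\alpha$. ∎

**Proof of Theorem 5.** Let bars denote averages over the $B$ repetitions. By (S1),
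$$
\widehat D^{(k)}_{\mathcal X}(x)-\widehat F_n(H_0)=\frac1n\sum_{i=1}^n\Big(\frac{\bar w_i-\bar w_i'}{\mathbb Ew-\mathbb Ew'}-1\Big)\mathbf 1_{H_0}(X_i)-\frac{\bar R_w-\bar R_{w'}}{n(\mathbb Ew-\mathbb Ew')} .
$$
The first term has mean zero and variance at most $Cp/(nB)$. The weights are bounded by $k$, so Lemma S3 bounds the variance of the second term by $C\varepsilon^{1/3}p/n$. By (3.1) and Lemma S4(ii), its mean is at most $Cp\,\varepsilon^{1-1/(3k)}$ in absolute value. This proves the inequality.

The condition on $d$ is equivalent to $\sqrt{np}\,\varepsilon^{1-1/(3k)}\to0$. With $B\to\infty$, the mean square is then $o(p/n)$. The central limit theorem for $\widehat F_n(H_0)$ completes the proof. ∎
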